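# Which Policy Sequences Can Be Locally Improving? The Case of 2-State MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration and the Simplex method solve a Markov Decision Problem (MDP) by following a "locally-improving" sequence of policies. Agarwal, Wajid, and Kalyanakrishnan (2025) have given one order in which such a sequence can visit all $k^2$ policies of a 2-state, $k$-action MDP. Which other orders are possible?

We list them all: up to renaming actions, there are exactly $2\cdot 3^{k-2}$. We also bound, from both sides, the discount factor $\gamma$ that each order requires. Almost all need $1/(1-\gamma)=2^{\Theta(k)}$, and for $\gamma\le 1/\sqrt2$ the known order is the only one, up to symmetry. This rigidity disappears if policies may be skipped. Deciding whether a given sequence is locally-improving on some 2-state MDP is complete for the existential theory of the reals, even if the sequence omits at most $k^{1+\varepsilon}$ policies.

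## 1 Introduction

Markov Decision Problems (Howard 1960; Puterman 2014) are a standard model of planning under uncertainty. A common way to solve one is to start from any policy and repeatedly replace an action by a better one. The policies encountered form a *locally-improving* sequence. The greatest length $f(n,k)$ of such a sequence, over MDPs with $n$ states and $k$ actions, limits the running time of every algorithm of this type.

Lower bounds on $f(n,k)$ are proved by writing down a long sequence and then finding an MDP that supports it. Agarwal, Wajid, and Kalyanakrishnan (2025) observe that the second step often fails, even for $n=2$. They give two necessary conditions, which exclude several natural sequences. They then find one sequence that works, establishing $f(2,k)=k^2$.

We ask the question behind this design problem: *which sequences are supported by some MDP?* Call such sequences *realisable*, and call a sequence *complete* if it visits every policy. For two states, we obtain the following answer.

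- Up to renaming actions, exactly $2\cdot3^{k-2}$ complete sequences are realisable. We describe each explicitly and supply an MDP for it.
- A simple parameter $\tau$ of the sequence governs the discount factor. If $\tau=0$, every $\gamma$ works. Otherwise the required value of $1/(1-\gamma)$ is $2^{\Theta(\tau)}$. For fixed $\gamma$, the number of possible orders is therefore bounded independently of $k$.
- For nearly-complete sequences, realisability is $\exists\mathbb R$-complete. Thus no polynomial-time test characterises realisable sequences unless $\mathrm{P}=\mathrm{NP}$.

Section 2 provides definitions and Section 3 discusses earlier work. The three results are proved in sections 4, 5, and 6. We conclude in Section 7.

## 2 Markov Decision Problems

An MDP has states $S=\{1,\dots,n\}$, a set $A$ of $k\ge2$ actions, transition probabilities $T$, rewards $R$, and a discount factor $\gamma\in(0,1)$. The values of a policy $\pi:S\to A$ solve

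$$V^\pi(s)=R(s,\pi(s))+\gamma\sum_{s'}T(s,\pi(s),s')V^\pi(s').$$

We refer to $H=(1+\gamma)/(1-\gamma)$ as the *horizon*.

### 2.1 Policy Improvement

The gain of action $a$ at state $s$ is

$$G^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s')-V^\pi(s).$$

Policies $\pi,\pi'$ are *neighbours* if they differ at exactly one state $s$. In this case $V^{\pi'}-V^\pi$ equals $G^\pi(s,\pi'(s))$ times a non-negative, non-zero vector, which counts discounted visits to $s$ under $\pi'$. Hence the gain is positive exactly when the sum of the values increases.

In all our sequences, consecutive policies are neighbours. A sequence is *locally-improving* if every switch has positive gain, and *realisable at $\gamma$* if it is locally-improving on some MDP with discount factor $\gamma$. It is *realisable* if this holds for some $\gamma$. Our results are unchanged if the last policy is also required to be optimal.

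### 2.2 Drawings of Policy Sequences

From now on $n=2$. We call the actions at state 1 *rows*, those at state 2 *columns*, and policies *cells*.

A *drawing* of a sequence represents each row by a line of positive slope and each column by a line of negative slope. Each cell is placed where its two lines meet, and abscissae must strictly increase along the sequence. The *steepness* of a line is the absolute value of its slope. The following lemma is the picture used by Agarwal, Wajid, and Kalyanakrishnan (2025), in rotated coordinates.

**Lemma 1.** *A sequence is realisable at $\gamma$ if and only if it has a drawing with all steepnesses in $[1,H]$.*

*Proof.* An action at state 1 with self-loop probability $\lambda$ imposes the equation $V(1)=r+pV(2)$, where $p=\gamma(1-\lambda)/(1-\gamma\lambda)$. By choosing $\lambda$ and the reward, we can obtain any $p\in[0,\gamma]$ and any real $r$. Put $x=V(1)+V(2)$ and $y=H(V(2)-V(1))$. The equation becomes a line of slope $H(1-p)/(1+p)$, which ranges over $[1,H]$. State 2 similarly gives slopes in $[-H,-1]$. Finally, a switch has positive gain exactly when $x$ increases. ∎

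Drawings have two symmetries. *Reflection* in the $x$-axis exchanges rows and columns. A *half-turn* of the plane reverses the sequence.

We use "before" and "after" to compare abscissae. A row is below a column before they meet, and above it afterwards. Of two rows, we call the higher one *ahead*, and of two columns, the lower one. For lines $e,e'$ of one kind and a line $f$ of the other kind, the following facts are immediate.

- If $e$ is ahead of $e'$ at $x$, and $e'$ has met $f$ by $x$, then $e$ met $f$ before $x$.
- If $e$ meets $f$ before $e'$ does, then $e$ is ahead from the first of these cells to the second.
- If $e$ and $e'$ cross, the steeper one is behind before the crossing and ahead after it. We say that it *overtakes* the other.

## 3 Known Constraints on Policy Sequences

Melekopoglou and Condon (1994) realise a complete sequence for $k=2$ and every $n$. For larger $k$, long sequences are given by Ashutosh et al. (2020) and by Agarwal, Wajid, and Kalyanakrishnan (2025). We use Theorem 3 of the latter paper: for $n=2$, every $k\ge2$, and every $\gamma\in(0,1)$, some complete sequence is realisable at $\gamma$. Their two necessary conditions say that if an action is dropped and later resumed, a steeper line of the same kind must be used in between. Other necessary conditions are due to Madani (1998) and Holt and Klee (1999).

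The closest geometric work concerns linear programs over polytopes combinatorially equivalent to a product of two simplices. Gärtner et al. (2001) construct monotone paths through all the vertices of such polytopes. Pfeifle and Ziegler (2004) study the existence of these paths more generally. Felsner, Gärtner, and Tschirschnitz (2005) prove that the orientations induced by these linear programs are exactly those induced by two-coloured line arrangements. Roch (2026) extends part of their work to more simplices.

That correspondence, together with the universality theorem of Mnëv (1988), suggests that recognising entire orientations is hard. A single path carries much less information. To our knowledge, complete paths have not been classified, and the complexity of realising one path has not been determined.

## 4 Main Result: Exactly $2\cdot3^{k-2}$ Complete Sequences

We shall define a sequence $Z(w)$ for each word $w\in\{0,1,2\}^{k-2}$.

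**Theorem 2.** *Fix $k\ge2$. A complete sequence for two states is realisable if and only if it becomes some $Z(w)$ after renaming actions and possibly exchanging the states. The number of realisable complete sequences is $2\cdot3^{k-2}(k!)^2$.*

We first specify the sequences, then construct MDPs for them, and finally show that there are no others.

### 4.1 Policy Sequences

Label the rows $1,3,\dots,2k-1$ and the columns $2,4,\dots,2k$, reading label $0$ as $2k$. The cells $c_i=\{i,i+1\}$, for $0\le i\le 2k-1$, are *corners*.

Let $s_t=w_1+\dots+w_t$, with $s_0=0$. Consider a cell $\{a,b\}$ with $1\le a<b\le2k$ and $b-a\ge3$. Write $b-a=2k-1-2t$, where $0\le t\le k-2$.

- If $a\le s_t$, the cell is *late* and is assigned to $b$.
- Otherwise, the cell is *early* and is assigned to $a$.

Since $s_t\le2t$, no cell is assigned to $2k$.

The sequence $Z(w)$ has $2k-1$ runs. Run $i$ follows line $i$ from $c_{i-1}$ to $c_i$. On the way it visits those cells $\{i,j\}$ that are assigned to $i$, in the order

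$$j=i-3,\ i-5,\ \dots,\ i+3\pmod{2k}.\tag{1}$$

The sequence of Agarwal, Wajid, and Kalyanakrishnan (2025) is $Z(00\cdots0)$. Reversing $Z(w)$ and relabelling $i$ as $2k-i$ replaces each letter $w_t$ by $2-w_t$.

```
       Z(0)            Z(1)            Z(2)
      2  4  6         2  4  6         2  4  6
    +--------       +--------       +--------
  1 | 2  1  0     1 | 1  6  0     1 | 1  5  0
  3 | 4  6  5     3 | 3  5  4     3 | 2  4  3
  5 | 3  7  8     5 | 2  7  8     5 | 7  6  8
```

*Figure 1: The sequences for $k=3$. Each entry gives the position of its cell.*

### 4.2 Family of MDPs

Remove the labels from the list $1,\dots,2k$ one at a time, as follows. First remove $2k$ from the right end. Then, at each stage $t=1,\dots,k-2$, remove $w_t$ labels from the left and $2-w_t$ from the right. Remove the last three from the left.

Let the *rank* $\rho_i\in\{1,\dots,2k\}$ be the position of $i$ in the removal order. Set $\sigma_i=-1$ if $i$ is removed from the left, and $\sigma_i=+1$ otherwise. Draw line $i$ as

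$$y=(-1)^{i+1}\left(9^{\rho_i}x-\sigma_i3^{\rho_i}\right).\tag{2}$$

**Lemma 3.** *The lines (2) form a drawing of $Z(w)$.*

*Proof.* Call the higher-ranked line of a cell its *owner*. After stage $t$, the remaining labels are $s_t+1,\dots,s_t+\delta$, where $\delta=2k-1-2t$. Suppose $b-a=\delta$. If $a\le s_t$, then $b\le s_t+\delta$, so $a$ is removed before $b$. If $a>s_t$, then $b>s_t+\delta$, so $b$ is removed first. Thus each early or late cell is assigned to its owner.

Let $i$ own $\{i,j\}$, and put $\zeta=3^{\rho_j-\rho_i}\le1/3$. The abscissa of this cell is

$$\sigma_i3^{-\rho_i}\,\frac{1+\sigma_i\sigma_j\zeta}{1+\zeta^2}
=\sigma_i3^{-\rho_i}+9^{-\rho_i}\,\sigma_j3^{\rho_j}\,\frac{1-\sigma_i\sigma_j\zeta}{1+\zeta^2}.$$

Both fractions lie in $[3/5,4/3]$, whose endpoints have ratio less than 3. The left side therefore shows that cells are grouped by owner, in increasing order of $\sigma_i3^{-\rho_i}$. This is increasing order of $i$.

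The right side shows that within group $i$, cells appear in increasing order of $\sigma_j3^{\rho_j}$. This lists the labels $j<i$ in decreasing order, followed by the labels $j>i$ in decreasing order. It agrees with (1). It also places $c_0$ first, and each other corner $c_i$ either last in group $i$ or first in group $i+1$. ∎

After scaling $y$, Lemma 1 turns this drawing into an MDP.

### 4.3 Proof of Theorem 2

Fix a drawing of a complete sequence. A *run* is a maximal block of at least two consecutive cells in one row or one column. Let the runs lie on lines $\ell_1,\dots,\ell_m$, which alternate in kind. Two runs cannot cover $k^2$ cells, so $m\ge3$.

Let $\ell_0$ and $\ell_{m+1}$ be the other lines of the first and last cells. Put $c_i=\ell_i\cap\ell_{i+1}$, so that run $i$ goes from $c_{i-1}$ to $c_i$. Note that $\ell_{i+2}\ne\ell_i$.

For $1\le i\le m-1$, the cell $\ell_{i-1}\cap\ell_{i+2}$ belongs to neither run $i$ nor run $i+1$. By completeness, it occurs either before $c_{i-1}$ or after $c_{i+1}$. Call $c_i$ *closing* in the first case and *opening* in the second.

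**Lemma 4.** *If $c_i$ is closing, then $\ell_i$ overtakes $\ell_{i+2}$ during run $i$, and neither $\ell_i$ nor $\ell_{i+1}$ has a cell after $c_{i+1}$.*

*Proof.* By reflection, assume that $a=\ell_i$ is a row. Write $b'=\ell_{i-1}$, $b=\ell_{i+1}$, and $a'=\ell_{i+2}$. Row $a'$ meets $b'$ before $a$ does, and meets $b$ after $a$ does. Hence $a$ overtakes $a'$ between $c_{i-1}$ and $c_i$.

Let $W$ be the open wedge to the right of $c_i$, below $a$ and above $b$. We show that every cell after $c_{i+1}$ lies in $W$. Otherwise, let $v$ be the first that does not. Let $u$ be its predecessor and $e$ their common line. Just after $u$, line $e$ is inside $W$. This also holds if $u=c_{i+1}$, since then $e=a'$.

**Case 1: $e$ is a row.** It can leave $W$ only by overtaking $a$. So it is behind $a$ at $c_{i-1}$, and has not yet met $b'$. The cell $e\cap b'$ is in neither run $i$ nor run $i+1$, so $e$ is still below $b'$ at the abscissa of $c_{i+1}$. But $c_{i+1}$ is above $b'$, since $a'$ has already met $b'$. Therefore $e$ meets $b$ after $c_{i+1}$ and before $u$.

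**Case 2: $e$ is a column.** It can leave $W$ only by overtaking $b$. So it is behind $b$ at $c_i$, and has not yet met $a$. The cell $e\cap a$ is not in run $i+1$, so it occurs after $c_{i+1}$. It occurs before $u$, since $u$ is below $a$.

Each case gives a cell outside $W$ between $c_{i+1}$ and $v$, a contradiction. ∎

A half-turn gives the corresponding statement for opening corners. Now $c_1$ is opening and $c_{m-1}$ is closing. Moreover, if $c_i$ is closing and $i<m-1$, then so is $c_{i+1}$, because $\ell_i\cap\ell_{i+3}$ cannot come after $c_{i+1}$. Let $c_q$ be the first closing corner. We obtain two properties.

**(P1)** For $1\le j\le q$, the first cell on $\ell_j$ is $c_{j-1}$. If also $j\ge2$, then $\ell_j$ overtakes $\ell_{j-2}$ during run $j$.

**(P2)** For $q\le j\le m$, the last cell on $\ell_j$ is $c_j$. If also $j\le m-1$, then $\ell_j$ overtakes $\ell_{j+2}$ during run $j$.

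We now recover the sequence in three steps.

**Step 1: the lines of the runs.** Suppose $\ell_j=\ell_{j'}$ with $0\le j<j'\le m+1$. Within each kind, steepness strictly increases up to index $q$ and strictly decreases from index $q$. Thus $j<q<j'$.

If $j'\le m-1$, then (P2) shows that $\ell_{j'+2}$ is ahead of $\ell_j$ at $c_j$. It has therefore already met $\ell_{j+1}$, contradicting (P1). Hence $j'\ge m$, and by a half-turn $j\le1$. Since $c_0\ne c_m$, parity permits at most one of the coincidences

$$\ell_0=\ell_m,\qquad \ell_1=\ell_{m+1},\qquad \ell_1=\ell_m,\qquad \ell_0=\ell_{m+1}.$$

Every cell belongs to a run, so $\ell_1,\dots,\ell_m$ include all the rows or all the columns. If there is no coincidence, these $k$ lines are flanked by $k+1$ distinct lines of the other kind, which is impossible. Under any of the first three coincidences, $\ell_1,\dots,\ell_m$ include equally many distinct rows and columns, and hence all $2k$ lines. Yet one of $\ell_0,\ell_{m+1}$ is a further line, which is again impossible.

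Therefore $\ell_0=\ell_{m+1}$. This line has no run, so all $k$ lines of the other kind have one, and $m=2k-1$. Label $\ell_j$ by $j$, reflecting if necessary so that odd labels are rows.

**Step 2: the order within a run.** By a half-turn, it suffices to consider a run $i\le q$. List the lines $i-1,i-3,\dots$ modulo $2k$, stopping at whichever of $q,q+1$ has the same parity as $i-1$. Throughout run $i$, each listed line is ahead of the next:

- For $j\le i-1$, line $j$ has already overtaken $j-2$.
- Row 1 is ahead of row $2k-1$, since they meet column $2k$ in the first and last cells, respectively.
- For listed $j\ge q$, line $j$ has yet to overtake $j+2$.

So the listed lines that occur in run $i$ occur in the listed order. The remaining lines of this kind have labels between $i+1$ and $q-1$. By (P1), only $i+1$ among them can occur in run $i$, and it ends the run. This proves (1).

**Step 3: the run containing each cell.** For $b-a\ge3$, call $\{a,b\}$ early if it belongs to run $a$, and late if it belongs to run $b$. We claim that

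$$\{a,b\}\text{ early}\ \Longrightarrow\ \{a,b+2\},\ \{a+2,b\},\ \{a+1,b+1\}\text{ early},\tag{3}$$

whenever the new labels are at most $2k$ and differ by at least 3.

Cells on column $2k$ are early. By (P2), so are cells whose smaller label is at least $q$. We may thus assume $b<2k$, and consider only new cells whose smaller label is less than $q$. By (P1), we also have $b>q$.

- Line $b+2$ is ahead of $b$ until run $b$, so it meets $a$ before $b$ does.
- Line $a+2$ is ahead of $a$ at the end of run $a+2$, so it has met $b$ by then.
- At $c_a$, line $b$ is ahead of $a+1$, having already met $a$. At $c_{a+1}$, which is the first cell on $a+2$, line $a+1$ is ahead of $b$. It stays ahead, so it meets $b+1$ before $c_b$.

This proves (3). Its third conclusion shows that for each $t$, the late cells with $b-a=2k-1-2t$ are those with $a\le s_t$, for some $0\le s_t\le2t$. Its first two conclusions give $s_{t-1}\le s_t\le s_{t-1}+2$. Taking $w_t=s_t-s_{t-1}$, the sequence is $Z(w)$.

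Lemma 3 supplies the converse. Finally, the sequence determines the kind of its first run, the labelling, and $w$. The count follows. ∎

The theorem shows that the two known necessary conditions are insufficient, even for complete sequences. For $k\ge4$, exchange the second and third cells of $Z(00\cdots0)$. The same runs still occur between successive uses of each action, so the conditions still hold. However, (1) is violated.

## 5 Dependence on the Discount Factor

Let $\tau(w)$ be the number of letters left after deleting the longest prefix of $w$ that consists entirely of 0's or entirely of 2's.

**Theorem 5.** *Fix $k\ge3$ and $w\in\{0,1,2\}^{k-2}$, and let $\tau=\tau(w)$.*

1. *If $\tau\ge1$ and $Z(w)$ is realisable at $\gamma$, then $\gamma>1/\sqrt2$ and $H>4^{\tau/3}$.*
2. *If $\tau=0$ or $H\ge9^{2\tau+3}$, then $Z(w)$ is realisable at $\gamma$.*

At most $2\cdot3^t$ words have $\tau\le t$. Hence, up to renaming actions, at most $4H^{2.38}$ complete sequences are realisable at $\gamma$, whatever the value of $k$. Also, all but an exponentially small fraction of the $Z(w)$ need horizon $2^{\Theta(k)}$.

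For part 1, fix a drawing of $Z(w)$ with steepnesses in $[1,H]$, and assume $\tau\ge1$.

### 5.1 The Threshold $1/\sqrt2$

Put $s=s_{k-2}$, so that $1\le s\le2k-5$. Denote lines $s,\dots,s+4$ by $a_1,b_1,a_0,b_2,a_2$. Choose a sixth line $b_0$ as follows.

- If $s=1$, take $b_0=2k$.
- If $s>1$ and $\{s-1,s+4\}$ is late, take $b_0=s-1$.
- Otherwise $\{s,s+5\}$ is early by (3), and we take $b_0=s+5$.

In every case, $b_0$ occurs in runs $s$, $s+2$, and $s+4$. Also $\{s,s+3\}$ is late and $\{s+1,s+4\}$ is early. The nine cells on these lines thus appear in the order

$$a_1b_0,\ a_1b_1,\ a_2b_1,\ a_0b_1,\ a_0b_0,\ a_0b_2,\ a_1b_2,\ a_2b_2,\ a_2b_0.$$

Reflect if necessary so that the $a_i$ are rows, and move $a_0b_0$ to the origin. Let $a_i$ have slope $\alpha_i$ and $b_i$ have slope $-\beta_i$. Write the intercepts of $a_1,a_2,b_1,b_2$ as $h_1,-h_2,-g_1,g_2$. The order of the first five cells says that

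$$\frac{h_1}{\alpha_1+\beta_0}>\frac{h_1+g_1}{\alpha_1+\beta_1}>\frac{g_1-h_2}{\alpha_2+\beta_1}>\frac{g_1}{\alpha_0+\beta_1}>0.\tag{4}$$

The last five give (4) with indices 1 and 2 exchanged. So all $h_i,g_i$ are positive. The first and third inequalities in (4) give

$$h_1(\beta_1-\beta_0)>g_1(\alpha_1+\beta_0),\qquad g_1(\alpha_0-\alpha_2)>h_2(\alpha_0+\beta_1).$$

Multiplying these with their exchanged versions yields

$$1<\prod_{i=1}^2\frac{(\beta_i-\beta_0)(\alpha_0-\alpha_i)}{(\alpha_i+\beta_0)(\alpha_0+\beta_i)}\le\left(\frac{(H-1)^2}{4H}\right)^2=\left(\frac{\gamma^2}{1-\gamma^2}\right)^2.$$

The upper bound holds because each factor increases with $\alpha_0,\beta_i$ and decreases with $\alpha_i,\beta_0$. Thus $\gamma>1/\sqrt2$.

The constant cannot be raised. If $\gamma>1/\sqrt2$, take $\alpha_0=\beta_1=\beta_2=H$ and $\alpha_1=\alpha_2=\beta_0=h_1=h_2=1$. Any $g_1=g_2$ strictly between $2H/(H-1)$ and $(H-1)/2$ satisfies (4), giving a drawing of $Z(1)$ for $k=3$.

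### 5.2 Exponential Lower Bound

Let line $j$ have steepness $\kappa_j$. Let run $j$ have width $d_j$ and height $Y_j=\kappa_jd_j$. For $q\le j\le2k-2$, put $r_j=\kappa_{j+2}/\kappa_j$.

By (P2), $r_j<1$, and line $j+2$ is ahead of line $j$ at $c_{j-1}$. It also passes through $c_{j+1}$. Therefore

$$Y_j-Y_{j+1}>\kappa_{j+2}(d_j+d_{j+1})>r_jY_j.\tag{5}$$

Suppose $\{1,J\}$ is late and $J>q$. Run $J$ starts above row 1, and so starts higher than $c_0$. It ends on row $J+1$ before that row meets column $2k$. Its end is therefore below column $2k$, and more than $d_q$ lower than $c_0$. Hence $Y_J>d_q\ge Y_q/H$. Together with (5), this gives

$$\prod_{j=q}^{J-1}(1-r_j)>\frac1H,\qquad\text{while}\qquad
\prod_{j=q}^{J-1}r_j=\frac{\kappa_J\kappa_{J+1}}{\kappa_q\kappa_{q+1}}\ge\frac1{H^2}.$$

Since $r(1-r)\le1/4$, we obtain $H^3>4^{J-q}$. By a half-turn, if $\{J',2k-1\}$ is early and $J'<q$, then $H^3>4^{q-J'}$.

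Let $t_1$ be the first index with $w_{t_1}\ne0$, and $t_2$ the first with $w_{t_2}\ne2$. The definition of $Z(w)$ makes $\{1,J\}$ late for $J=2k-2t_1$, and $\{J',2k-1\}$ early for $J'=2t_2$. As $t_1+t_2=k-\tau$, we have $J-J'=2\tau$. So one of $J-q$ and $q-J'$ is at least $\tau$, which completes part 1.

### 5.3 Exponential Upper Bound

By the result cited in Section 3, some complete sequence is realisable at each $\gamma$. For $\gamma\le1/\sqrt2$, it must have $\tau=0$. The symmetries give both such words, and by Lemma 1 they remain realisable as $\gamma$ increases.

For general $w$, reverse if necessary so that $w$ begins with $u=k-2-\tau$ zeros. The first lines removed in Section 4.2 are $C=\{2k-2u,\dots,2k\}$. Give all of them rank 1, and give the other lines ranks $2,\dots,2\tau+4$ in removal order.

In (2), the lines of $C$ now have steepness 9 and pass through $P=(1/3,0)$. The calculation in Lemma 3 still orders the cells correctly, apart from two sorts of ties. Cells within $C$ all lie at $P$, after every other cell. Also, each line outside $C$ has all its cells with $C$ at one point. We break these ties.

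Take a drawing of $Z(00\cdots0)$ with steepnesses in $[9,9+\eta]$, and retain only the lines of $C$. Their cells have the same relative order as in $Z(w)$. By (P2), with $q=2$, their steepness decreases with the label within each kind. Substitute a copy of these lines, shrunk towards $P$, into our drawing.

In the limit of shrinking, these lines are concurrent at $P$. For small $\eta$, an outside line meets those of the opposite kind near their former common cell, to the left of $P$. It meets them in increasing order of steepness, which is decreasing order of label, as (1) requires. A sufficiently small copy thus gives a drawing of $Z(w)$. Its steepnesses lie in $[9,9^{2\tau+4}]$, and scaling proves part 2. ∎

## 6 Hardness for Nearly-Complete Sequences

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

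**Theorem 6.** *Fix $\varepsilon>0$. Deciding whether a 2-state, $k$-action policy sequence is realisable is $\exists\mathbb R$-complete, even if the sequence omits at most $k^{1+\varepsilon}$ policies.*

Membership follows from Lemma 1. For hardness we use the following problem, which is the point form of simple stretchability. It is $\exists\mathbb R$-complete by the theorem of Mnëv (1988); see also Shor (1991) and Matoušek (2014).

> Given a sign for each triple $i<j<l$ in $\{1,\dots,N\}$, are there points $p_1,\dots,p_N$ with increasing abscissae such that $p_j$ is strictly above the line $p_ip_l$ for each positive triple, and strictly below it for each negative triple?

### 6.1 Tests

Introduce *test lines* $a_i,a_i'$ for each point, $L_e$ for each triple $e$, and a spare line $L_0$. We intend $p_i$ to be $a_i\cap a_i'$. For positive $e$, we intend the middle point to be above $L_e$ and the outer points below it. For negative $e$, the sides are exchanged.

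A *test* prescribes the bottom-to-top order of three test lines. For $i=1,\dots,N$ in turn, list two batches of tests. The first has one test for each $e\ni i$. It is $(a_i,a_i',L_e)$ if $p_i$ is intended to be below $L_e$, and $(L_e,a_i,a_i')$ otherwise. The second batch repeats the first with $a_i$ and $a_i'$ exchanged.

Let there be $D$ tests and $h$ test lines. Call the list *feasible* if there are non-vertical lines and abscissae $x_1<\dots<x_D$ such that test $t$ holds at $x_t$.

The list is feasible exactly when the points exist. Given the points, take $a_i,a_i'$ through $p_i$, with $a_i$ of larger slope. Obtain $L_e$ by shifting $p_ip_l$ slightly towards $p_j$. Perform the two batches for $i$ just to the left and just to the right of $p_i$.

Conversely, in a feasible list, $a_i$ and $a_i'$ cross at a point $p_i$ between their two batches. These points have increasing abscissae. Each $L_e$ with $e\ni i$ is on the intended side of $a_i$ at abscissae on both sides of $p_i$, and hence also at $p_i$. So $L_e$ separates the middle point of $e$ from the outer two, which forces the required sign.

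### 6.2 Proof of Theorem 6

Choose $K$ polynomially bounded, with $K>D$ and $K\ge(2h)^{1/\varepsilon}$. Start with $Z(00\cdots0)$ on $K$ rows and $K$ columns. Replace column $2K$, which has no run, by $h$ columns representing the test lines.

- For $t\le D$, replace cell $\{2t-1,2K\}$ by the three cells of row $2t-1$ on the lines of test $t$, in the order of that test.
- For $t>D$, replace it by the cell on $L_0$.

Add $h-1$ unused rows, so that each state has $k=K+h-1$ actions. Consecutive cells are still neighbours, and at most $k^2-K^2\le2hk\le k^{1+\varepsilon}$ cells are omitted.

Suppose this sequence has a drawing. At the middle cell of test $t$, the row has met the first column of the test but not the third. The first is therefore below that cell and the third above it. Hence the list is feasible.

Conversely, suppose the list is feasible. Choose $\xi_1<\dots<\xi_{2K}$ with $\xi_{2t-1}=x_t$ for $t\le D$. For $1\le i\le2K$, draw line $i$ as

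$$y=(-1)^{i+1}M^{2K-i}(x-\xi_i).$$

Cell $\{i,j\}$, with $i<j$, has abscissa $\xi_i+(\xi_j-\xi_i)/(1+M^{j-i})$. For sufficiently large $M$, these lines draw $Z(00\cdots0)$, and test $t$ holds at the abscissa of $\{2t-1,2K\}$.

Fix such an $M$. For each test line $y=L(x)$, draw the corresponding column as $y=\xi_{2K}-x+\eta L(x)$. For small $\eta>0$, every row meets these columns near its former cell on column $2K$, lowest first. We obtain the required drawing.

We can also make the last policy optimal. Take $L_0$ to be a sufficiently high horizontal line, and let the unused rows duplicate row 1. The last cell is then the rightmost one. ∎

The same construction explains why Theorem 2 needs equally many actions at the two states. Assign to each of the $K$ rows an order of *all* the test columns, extending its test if it has one. The result is a complete sequence with $K$ rows and $K+h-1$ columns. After a small perturbation to remove ties, the proof above shows that the list is feasible exactly when some such assignment gives a realisable sequence. Thus, with unequal action counts, realisability of complete sequences is not in NP unless $\mathrm{NP}=\exists\mathbb R$.

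## 7 Summary and Outlook

We have determined every order in which policy improvement can visit all the policies of a 2-state, $k$-action MDP. Each has exactly $2k-1$ runs and ends at a neighbour of its first policy. The previously known order is, up to symmetry, the only one available at every discount factor. Omitting a vanishing fraction of the policies turns this explicit classification into an $\exists\mathbb R$-complete problem.

Two questions remain close at hand. Theorem 6 leaves $\gamma$ free, and in view of Theorem 5, realisability at a fixed $\gamma$ might be easier. Also, Lemma 4 is a planar argument, and our results do not decide whether $f(n,k)=k^n$ for $n\ge3$. An analogue of the lemma for three states could narrow the search for a complete sequence, or rule one out.
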